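# Mimic, Classify, Repeat: How Many Classifiers Does Conditional Independence Testing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mimic and Classify test of Sen et al. replaces $y$ by a draw from a mimic $q(y|z)$ and checks whether $x$ helps a classifier to tell real samples from mimicked ones. Its main guarantee, that any mimic with the right support suffices, is false. We ask how many times the procedure must be run when each mimic may be built from the earlier classifiers. Suppose the first mimic $q_0$ satisfies only $p(y|z)\le Kq_0(y|z)$. With Bayes optimal classifiers, we prove that

$$(1+o(1))\left(\frac{\ln K}{\ln\ln K}+\log_2\frac1\epsilon\right)$$

rounds are necessary and sufficient to detect conditional dependence of size $\epsilon$. The same holds for making the mimic $\epsilon$-accurate. For classifiers with excess error $\gamma$, at most a small multiple of $\epsilon$, we determine both numbers up to constant factors: the only new term is $\ln K/\ln(\epsilon/\gamma)$. Multiplicative weights and restarted mirror descent give $O(\epsilon^{-2}\ln K)$ and $O(\ln K\ln(1/\epsilon))$ rounds, respectively. Our algorithms apply to general measures.

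## 1 Introduction

**CI-Testing** asks whether a distribution $p(x,y,z)$ equals $p^{CI}=p(z)p(x|z)p(y|z)$. Put $\mathrm{dep}(p)=D_{\mathrm{TV}}(p,p^{CI})$. We want to distinguish

$$\mathcal H_0:\ \mathrm{dep}(p)=0\qquad\text{from}\qquad \mathcal H_1:\ \mathrm{dep}(p)\ge\epsilon .$$

Sen et al. [1] reduce this to binary classification. Given a mimic $q(y|z)$, they train two classifiers to separate $p(x,y,z)$ from $p(x,z)q(y|z)$. The first sees $(y,z)$ and the second sees $(x,y,z)$. A gap between their errors signals dependence.

We study this reduction when the available mimic $q_0$ is *loose*, meaning that we know only

$$p(y|z)\le K\,q_0(y|z).\tag{1}$$

This is the setting of the uniform mimic in [1, Corollary 3]. The factor $K$ can be exponential in the dimension of $y$. Three issues arise.

**(Q1) Testing.** How many classifiers must be trained to decide between the hypotheses?

**(Q2) Repair.** Is testing cheaper than turning $q_0$ into an accurate mimic?

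**(Q3) Imperfect Classifiers.** What changes when the classifiers are only close to optimal?

### 1.1 Prior Art

The classifier test of [2] needs a close approximation of $p^{CI}$, and [1] set out to remove this requirement. However, it is classical that an informative feature need not lower the Bayes error (see [4] on feature selection). Section 3.1 turns this into a counterexample to [1, Theorem 1]. The later method of [3] uses predicted probabilities to estimate conditional mutual information. The sample complexity of CI-Testing is studied in [13, 14]. The resource here is the number of classifiers.

Improving a generator with discriminators is the subject of boosted density estimation [5, 6, 7]. Those methods use real-valued scores, which ideally reveal the density ratio. Cranko and Nock [7] obtain a bound inversely quadratic in the discriminator's edge, and a geometric rate under a further assumption on its log-ratio error.

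With hard labels, as in [1], the standard multiplicative weights argument [8] repairs a mimic in $O(\epsilon^{-2}\ln K)$ rounds, even from weak classifiers. The best earlier bound we know for optimal classifiers comes from convex optimization. When $z$ is constant and $y$ takes $K$ values, the Bayes classifier gives a subgradient of the sharp function $q\mapsto\|p-q\|_1$. Restarted mirror descent, due to Ding and Wang [9], then needs $O(\ln K\ln(1/\epsilon))$ rounds. We know of no earlier lower bound for this problem. We therefore ask: ***how many rounds of Mimic and Classify does a loose mimic cost?***

### 1.2 Main Contributions

**Sharp Round Complexity.** Theorem 1 answers (Q1), with the leading constant on both terms. The dependences on $K$ and $\epsilon$ add, and the first is sublogarithmic.

**Testing Is as Hard as Repair.** The same formula governs repair, which answers (Q2). In the worst case, a test that sees the data through classifiers gains nothing to leading order by leaving the mimic loose. The lower bound for repair holds even when raw samples are also available.

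**Imperfect Classifiers.** Theorem 3 answers (Q3) up to constant factors. It covers excess errors up to a constant fraction of the level at which testing becomes impossible.

Section 2 gives the model and the algorithm. Sections 3 and 4 state the results, and the appendices contain the remaining proofs.

## 2 Our Approach: Mimic, Classify, Repeat

All variables take values in standard Borel spaces. We use density notation, but no Lebesgue densities are assumed.

**Rounds.** In one round, a procedure submits any conditional law $q(y|z)$. Real samples have label 1, mimicked samples have label 0, and the labels are equally likely. The procedure receives:

- binary classifiers $f_1(y,z)$ and $f_2(x,y,z)$, each with error at most $\gamma$ above its Bayes error;
- estimates $\hat e_1,\hat e_2$ of their errors, each accurate to within $\gamma$.

Such answers are called *admissible*. The procedure knows $q_0,K,\epsilon,\gamma$ and may randomize. It must succeed with probability at least $2/3$ for every $p$ satisfying (1) and all admissible answers.

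Define

$$D_1(q)=D_{\mathrm{TV}}\big(p(y,z),\,p(z)q(y|z)\big),\qquad D_2(q)=D_{\mathrm{TV}}\big(p(x,y,z),\,p(x,z)q(y|z)\big).$$

Let $N_{\rm test}(K,\epsilon,\gamma)$ be the number of rounds needed to distinguish $\mathcal H_0$ from $\mathcal H_1$. Let $N_{\rm rep}(K,\epsilon,\gamma)$ be the number needed to output $q$ with $D_1(q)\le\epsilon$. Both are worst cases over the spaces and over $q_0$. We count rounds only, and do not charge for normalizing a mimic or sampling from it.

**Notation.** For fixed $z$, write $\langle g\rangle=\int g(y,z)\,q_0(dy|z)$. Let $r=p(y|z)/q_0(y|z)$, so that $0\le r\le K$ and $\langle r\rangle=1$. A function $w\ge0$ with $\langle w\rangle=1$ defines a mimic $wq_0$, whose Bayes classifier $f_1$ compares $r$ with $w$ at every point.

The difficulty is that the thresholds $w$ share a budget, since they must average to one. Our algorithm has three steps.

a) **Cover.** Move the whole mimic onto the set that is still labelled real, and repeat until this set disappears. This gives an envelope $u\ge r$ of small mass.

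b) **Bisect.** Maintain $\ell\le r\le u$, and submit the convex combination of $\ell$ and $u$ that has mass one:

$$\mathrm{BAL}(\ell,u)=\frac{b\ell+au}{a+b},\qquad a=1-\langle\ell\rangle,\quad b=\langle u\rangle-1 .$$

If $a=b=0$, put $\mathrm{BAL}(\ell,u)=\ell$.

c) **Test.** Run the test of [1] with the repaired mimic.

Below, $\mathrm{COMPARE}(\theta)$ returns the set where $r$ is reported to exceed $\theta$. If $\langle\theta\rangle=1$, this is the set $\{f_1=1\}$ from one round. Lemma 2 handles other $\theta$. Let $h$ be the least positive integer with $(h/2)^h>K$, so that $h=(1+o(1))\ln K/\ln\ln K$.

> **Algorithm 1** (for $\gamma=0$; lines 1–3 run for all $z$ in parallel)
>
> 1. Let $S$ be the whole $y$-space. Set $\tau=1$ and $\ell=0$.
> 2. Repeat:
>    - Set $u=\tau$ on $S$.
>    - Set $S\leftarrow S\cap\mathrm{COMPARE}(\tau\mathbf 1_S)$ and $\rho=\tau\langle\mathbf 1_S\rangle$.
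>    - If $\rho=0$, exit the loop. Otherwise set $\tau\leftarrow\tau\max(2,1/\rho)$.
> 3. Repeat $k=\lceil\log_2(2\sqrt{h+3}/\epsilon)\rceil$ times:
>    - Set $w=\mathrm{BAL}(\ell,u)$ and $A=\mathrm{COMPARE}(w)$.
>    - Set $\ell=w$ on $A$, and $u=w$ off $A$.
> 4. Submit $q=\mathrm{BAL}(\ell,u)\,q_0$. Return $\mathcal H_1$ if $\hat e_1-\hat e_2>\epsilon/8$, and $\mathcal H_0$ otherwise.

A value of $z$ that has nothing to submit in some round uses $w=1$.

## 3 Theoretical Results with Bayes Optimal Classifiers

Throughout, $K\ge16$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small absolute constant. The symbol $N$ stands for either $N_{\rm test}$ or $N_{\rm rep}$.

**Theorem 1.** *For an absolute constant $C$,*

$$\frac{\ln K}{\ln\ln K+C}+\log_2\frac1\epsilon-C\ln\ln\frac1\epsilon\ \le\ N(K,\epsilon,0)\ \le\ h+\frac12\log_2(h+3)+\log_2\frac1\epsilon+37 .$$

*In particular, as $K/\epsilon\to\infty$,*

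$$N(K,\epsilon,0)=(1+o(1))\left(\frac{\ln K}{\ln\ln K}+\log_2\frac1\epsilon\right).$$

**Remark.** With unrestricted thresholds, binary search on $\ln r$ would take $O(\ln\ln K+\ln(1/\epsilon))$ comparisons. The much larger first term arises because every mimic must be a probability distribution.

### 3.1 The Error Gap and Total Variation Distance

The two Bayes errors are $\frac12-\frac12D_1(q)$ and $\frac12-\frac12D_2(q)$. Write $\Delta(q)=D_2(q)-D_1(q)\ge0$.

**Lemma 1.** *We have $\mathrm{dep}(p)-2D_1(q)\le\Delta(q)\le\mathrm{dep}(p)$. If $D_1(q)\le\epsilon/4$ and $\gamma<\epsilon/24$, the rule in line 4 is correct.*

*Proof.* Since $D_1(q)=D_{\mathrm{TV}}(p^{CI},p(x,z)q(y|z))$, both bounds are triangle inequalities. The upper one is in [1]. The statistic $\hat e_1-\hat e_2$ is within $3\gamma<\epsilon/8$ of $\Delta(q)/2$. The latter is $0$ under $\mathcal H_0$ and at least $\epsilon/4$ under $\mathcal H_1$. ∎

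**Example (full support is not enough).** Let $z$ be constant, $x$ uniform on $\{\pm1\}$, and $y\in\{0,1\}$ with $p(1|x)=0.75+0.2x$. Take $q$ uniform. Both Bayes classifiers accept exactly when $y=1$, and $D_1=D_2=1/4$. The gap is zero although $\mathrm{dep}(p)=0.2$. Adding independent uniform $[0,1)$ noise to each variable gives the same example with densities.

This contradicts Theorems 1, 2, 3 and 5 and Corollary 3 of [1]. The fault is in step (c) of the proof of their Theorem 2: conditioning a coupling on agreement in $(y,z)$ can change the conditional law of $x$.

### 3.2 Analysis of Algorithm 1

If a comparison with threshold $\theta$ returns $A$, define its pointwise *cost* by

$$c=(\theta-r)_+\mathbf 1_A+(r-\theta)_+\mathbf 1_{A^c}.$$

In a single round, the excess error of $f_1$ equals $\frac12\mathbb E_z\langle c\rangle$. Hence $\mathbb E_z\langle c\rangle\le2\gamma$.

**Lemma 2 (Compare).** *Let $U$ be a positive integer. A comparison with any $\theta\ge0$ satisfying $\langle\theta\rangle\le U$ can be carried out in $6U$ rounds, with $\mathbb E_z\langle c\rangle\le12U\gamma$.*

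**Lemma 3 (Cover).** *For $\gamma=0$, line 2 uses at most $h+34$ rounds. It ends with $u\ge r$ almost everywhere and $\langle u\rangle\le h+4$.*

**Lemma 4 (Bisect).** *For $\gamma=0$, each pass through line 3 divides $ab$ by at least four. Moreover, $w=\mathrm{BAL}(\ell,u)$ satisfies $\frac12\langle|r-w|\rangle\le\frac12\sqrt{ab}$.*

### 3.3 The Lower Bound

**Definition 1.** Call $(K,\epsilon,\gamma)$ *$T$-hard* if there are finite alphabets, a mimic $q_0$, a fixed law of $z$, a random pair $(p,p')$ and an admissible answering rule such that:

- $p$ and $p'$ have the same $(y,z)$-marginal, which satisfies (1);
- $\mathrm{dep}(p)=0$ and $\mathrm{dep}(p')=\epsilon$;
- every $T$-round procedure, run with the same coins on $p$ and $p'$, receives identical answers with probability at least $0.9$.

**Lemma 5.** *(a) If $(K,\epsilon,\gamma)$ is $T$-hard, then $N_{\rm test}(K,\epsilon,\gamma)>T$.*

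*(b) If $(K,400\epsilon,\gamma)$ is $T$-hard and $\gamma\le\epsilon$, then $N_{\rm rep}(K,\epsilon,\gamma)\ge T$. This remains true if the repair procedure also receives $s$ i.i.d. samples, for any $s$ depending only on $K,\epsilon,\gamma$.*

**Theorem 2.** *The triple $(K,\epsilon,0)$ is $T$-hard for some*

$$T\ge \frac{\ln K}{\ln\ln K+C}+\log_2\frac1\epsilon-C\ln\ln\frac1\epsilon .$$

The construction hides a few heavy points among decoys with Pareto masses. A procedure must first find the heavy points and then locate their masses to within $\epsilon$. We show that these two costs add, even though the errors are revealed as exact real numbers.

*Proof of Theorem 1.* By Lemma 3, line 3 starts with $ab\le h+3$. By Lemma 4, the final mimic satisfies $D_1(q)\le\frac12\sqrt{h+3}\,2^{-k}\le\epsilon/4$. It solves the repair problem, and Lemma 1 shows that line 4 solves the testing problem. The total is at most $h+35+k$ rounds. The lower bounds follow from Theorem 2 and Lemma 5, after adjusting $C$ and $\epsilon_0$. ∎

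## 4 Imperfect Classifiers

Classifiers trained on finite samples have $\gamma>0$. If $\gamma\ge\epsilon/2$, testing is impossible. Indeed, when $\mathrm{dep}(p)=\epsilon$, Lemma 1 shows that the Bayes classifier $f_1$ is also admissible as $f_2$. Then $p$ and $p^{CI}$ can receive the same answers in every round.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for $0<\gamma\le c_0\epsilon$,*

$$N(K,\epsilon,\gamma)=\Theta\left(\frac{\ln K}{\ln\ln K}+\frac{\ln K}{\ln(\epsilon/\gamma)}+\ln\frac1\epsilon\right).$$

Algorithm 1 never revisits a decision, so its errors would accumulate. The next two lemmas replace its phases by versions whose error does not grow with the number of rounds.

**Lemma 6 (Robust cover).** *For any $B\ge2$, $O(B+\ln K/\ln B)$ rounds suffice to find $u>0$ with $\langle u\rangle\le136$ and $\mathbb E_z\langle(r-u)_+\rangle=O(B\gamma)$.*

**Lemma 7 (Robust bisection).** *Given such a $u$ and $\delta\in(0,1/2)$, $O(\ln(1/\delta))$ rounds suffice to find $\hat r>0$ with*

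$$\mathbb E_z\langle|\hat r-\min(r,u)|\rangle\le136\delta+O(\gamma).$$

**Theorem 4.** *For $0<\gamma\le\epsilon$, the triple $(K,\epsilon,\gamma)$ is $T$-hard whenever $(3\epsilon/\gamma)^T\le\lfloor K\rfloor/10$.*

*Proof of Theorem 3.* Exact answers are admissible for every $\gamma$. The lower bound therefore follows from Theorems 2 and 4 and Lemma 5.

For the upper bound, take

$$B=\max\left\{2,\ \min\left(\sqrt{\ln K},\sqrt{\epsilon/\gamma}\right)\right\},\qquad \delta=\frac{\epsilon}{1088}.$$

Lemmas 6 and 7 then use the stated number of rounds. For small $c_0$ we have $B\gamma\le\sqrt{c_0}\,\epsilon$, and hence $\mathbb E_z\langle|\hat r-r|\rangle\le\epsilon/4$. Put $w=\hat r/\langle\hat r\rangle$. Since $\langle|w-\hat r|\rangle=|1-\langle\hat r\rangle|\le\langle|\hat r-r|\rangle$, we get $D_1(wq_0)\le\epsilon/4$. Lemma 1 completes the proof. ∎

**Remark.** Real-valued scores do not remove the middle term. Appendix D shows that it persists for probability estimates with excess logistic loss at most $\gamma$. This is a round lower bound for the "density chasm" described in [10].

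## 5 Conclusion and Future Work

One loose mimic does not give a consistent CI test, but a short adaptive sequence of mimics does. We determined the length of that sequence to leading order for Bayes optimal classifiers, and up to constants for imperfect ones.

Our testing lower bounds use finite alphabets and procedures that see the data only through classifiers. We have not determined the testing complexity when raw samples are available or when $y$ is required to have a density. Another question is what happens when the mimics must be cheap to sample.

## Appendix A. Analysis of Algorithm 1

### A.1 Proof of Lemma 2

Identify the $y$-space with a Borel subset of $\mathbb R$, and fix $z$. If $q_0(\cdot|z)$ is a point mass, then $r=1$ there and no round is needed.

Otherwise, let $F(y)=\langle\theta\mathbf 1_{(-\infty,y]}\rangle$. For $j=1,\dots,U$, the interval $\{y: j-1\le F(y-),\ F(y)\le j\}$ has $\theta q_0$-mass at most one. Every remaining point satisfies $F(y-)<j<F(y)$ for some integer $j$, and each $j$ has at most one such point.

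Make these at most $2U$ intervals and singletons disjoint. Then split each into its parts below, at and above the smallest median of $q_0(\cdot|z)$. This gives at most $6U$ cells $I$, all with $\langle\mathbf 1_I\rangle<1$.

If $\langle\theta\mathbf 1_I\rangle\le1$, submit the mimic with

$$w=\theta\ \text{ on } I,\qquad w=\frac{1-\langle\theta\mathbf 1_I\rangle}{1-\langle\mathbf 1_I\rangle}\ \text{ off } I,$$

and keep the answer on $I$. Otherwise $I$ is a single atom. There $\theta>r$, because $\langle r\rangle=1$, so we exclude it from $A$ at no cost.

The construction is measurable in $z$, and the $j$-th cells of all $z$ share one round. The resulting cost is at most the sum of the costs of the $6U$ rounds. ∎

### A.2 Proof of Lemma 3

All costs vanish almost everywhere, and we ignore null sets. Number the passes from $t=0$. Pass $t$ uses $\theta_t=\tau_t\mathbf 1_{S_t}$ and produces $\rho_t=\tau_t\langle\mathbf 1_{S_{t+1}}\rangle$.

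We have $r\ge\tau_t$ on $S_{t+1}$, and $r\le\tau_t=u$ on $S_t\setminus S_{t+1}$. Since $\tau_t$ at least doubles in each pass, $\sum_t\tau_t\mathbf 1_{S_{t+1}}\le2r$. Therefore

$$\rho_t\le1\qquad\text{and}\qquad\sum_t\rho_t\le2 .$$

If the loop reaches pass $h$, the AM–GM inequality gives

$$\tau_h\ge\prod_{t<h}\rho_t^{-1}\ge(h/2)^h>K .$$

Then $\rho_h=0$. So there are at most $h+1$ passes, and $u\ge r$ at the end.

Next, $\langle\theta_0\rangle=1$ and $\langle\theta_{t+1}\rangle=\max(2\rho_t,1)\le2$. At most three of the $\rho_t$ exceed $1/2$. Thus all but three comparisons take one round, and those three take at most twelve each by Lemma 2. The total is at most $h+34$. Finally, $\langle u\rangle\le\sum_t\langle\theta_t\rangle\le h+4$. ∎

### A.3 Proof of Lemma 4

The updates preserve $\ell\le r\le u$, so $a$ and $b$ are nonnegative and nonincreasing. If $ab=0$, then $w=r$ and both claims hold.

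Otherwise put $\sigma=\langle(u-\ell)\mathbf 1_A\rangle/(a+b)\in[0,1]$. We have

$$w-\ell=\frac a{a+b}(u-\ell),\qquad u-w=\frac b{a+b}(u-\ell).$$

The new values are therefore $a'=a(1-\sigma)$ and $b'=b\sigma$, which gives $a'b'\le ab/4$.

Also, $r-w=\frac b{a+b}(r-\ell)-\frac a{a+b}(u-r)$. Hence

$$\tfrac12\langle|r-w|\rangle=\langle(r-w)_+\rangle\le\frac{ab}{a+b}\le\tfrac12\sqrt{ab}.\qquad∎$$

## Appendix B. The Lower Bound for Bayes Optimal Classifiers

### B.1 Proof of Lemma 5

(a) A successful test has rejection probabilities that differ by at least $1/3$ between $p$ and $p'$. Hardness limits the average difference to $0.1$.

(b) Suppose a repair procedure uses $T-1$ rounds and $s\ge1$ samples. Draw $100s$ independent instances from the hard prior, and index their null distributions by an extra uniform coordinate of $z$. Answer each round block by block. This is admissible, because errors and excess errors average over the blocks.

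Given one unknown instance $p$ from the prior, place it in a uniformly random block and simulate the other blocks. If a raw sample falls in the unknown block, give up and output $q_0$. This has probability at most $0.01$.

In the full experiment, the chosen block is independent of the run. By Markov's inequality, the output restricted to that block has $D_1\le100\epsilon$ with probability at least $\frac23\cdot0.99-0.01=0.65$.

Submit this mimic in round $T$. We now have a $T$-round procedure that uses no samples. Whenever $D_1\le100\epsilon$, Lemma 1 with separation $400\epsilon$ shows that its answers on $p$ and $p'$ cannot all agree. This contradicts hardness. ∎

### B.2 Hiding a Point among Decoys

**Lemma 8.** *Let $\kappa>0$ and $s_0=\kappa/\nu$. Let $R_1,\dots,R_\nu$ be i.i.d. with $\Pr(R_y>s)=s_0/s$ for $s\ge s_0$. A strategy adaptively chooses vectors $q_t\ge0$ with $\sum_yq_t(y)\le1$. After each choice it observes $\mathbf 1\{R_y>q_t(y)\}$ and $\min(R_y,q_t(y))$ for every $y$. Replace $R_{y^*}$ by $\infty$ at an independent uniform index $y^*$. Then, for $T\ge1$ and $\Lambda>0$,*

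$$\Pr\Big(\max_{t\le T}q_t(y^*)\ge s_0\Lambda^T\Big)\le\frac{1+1/\kappa}{\Lambda}.$$

*Proof.* Fix the strategy's coins. Let $q_t^{\circ}$ be its choices when nothing is replaced, and $q_t^y$ its choices when $R_y$ is replaced. Put

$$L_t^y=\max\{s_0,\,q^y_1(y),\dots,q^y_t(y)\}.$$

The run $q^y$ is independent of $R_y$. Given the other variables, the event $R_y>L^y_t$ has probability $s_0/L_t^y$. On that event the two runs have the same first $t$ observations, so $q^\circ_{t+1}=q^y_{t+1}$. Thus

$$1\ \ge\ \sum_y\mathbb E\,q^\circ_{t+1}(y)\ \ge\ s_0\sum_y\mathbb E\,\frac{q^y_{t+1}(y)}{L^y_t}\ =\ \kappa\,\mathbb E\,\frac{q^{y^*}_{t+1}(y^*)}{L^{y^*}_t}.$$

It follows that $\mathbb E[L^{y^*}_{t+1}/L^{y^*}_t]\le1+1/\kappa$ for every $t\ge0$. By AM–GM, $\mathbb E[(L^{y^*}_T/s_0)^{1/T}]\le1+1/\kappa$. Now apply Markov's inequality. ∎

### B.3 Proof of Theorem 2

Let $z$ be constant and $x$ uniform on $\{\pm1\}$. Set

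$$\lambda=\lceil\log_2(1/\epsilon)\rceil,\qquad m=\lambda^2,\qquad M=100m,\qquad T_2=\Big\lfloor\log_2\frac1{100M^2\epsilon}\Big\rfloor .$$

For small $\epsilon_0$ we have $1\le T_2\le\lambda-1$, $m\ge6$ and $8M\epsilon\le1$. We first treat the case $K\ge M^3$.

**The instance.** Let $q_0$ be uniform on $\lfloor K\rfloor$ points, so that (1) holds automatically. Put

$$\nu=\lfloor K\rfloor-M,\qquad \kappa=\frac{10^{-3}}{\ln\nu},\qquad\Lambda=100\Big(1+\frac1\kappa\Big),\qquad T_1=\Big\lfloor\frac{\ln(\nu/(8M))}{\ln\Lambda}\Big\rfloor .$$

Choose distinct points $y_0,\dots,y_M$ uniformly at random, and assign masses as follows.

- For $i\ge1$, let $p(y_i)=(1+\xi_i)/(4M)$, with $\xi_i$ i.i.d. uniform on $[0,1]$.
- Give the $\nu-1$ unchosen points, the *decoys*, i.i.d. masses distributed as in Lemma 8.
- Give $y_0$ the mass that makes the total equal to one.

Let $G$ be the event that the decoys have total mass at most $1/4$. Since $\nu\ge10^5$,

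$$\mathbb E\min(R_y,1)=s_0\big(1+\ln(1/s_0)\big)\le2s_0\ln\nu .$$

Markov's inequality gives $\Pr(G^c)\le8\kappa\ln\nu=0.008$. On $G$, the vector $p$ is a distribution and $p(y_0)\ge1/4$.

Under the null, $y\sim p$ is independent of $x$. For the alternative, choose distinct $i^*,j^*\in\{1,\dots,M\}$ uniformly at random and put

$$p'(y|x)=p(y)+\epsilon x\,\big(\mathbf 1\{y=y_{i^*}\}-\mathbf 1\{y=y_{j^*}\}\big).$$

This has the same $y$-marginal, and $\mathrm{dep}(p')=\epsilon$. The hard prior is this construction conditioned on $G$. The answers are the Bayes classifiers, with ties labelled 0, and their exact errors.

Fix the procedure's coins and consider its null run of $T=T_1+T_2$ rounds. Both classifiers are $\mathbf 1\{p>q_t\}$, and both errors are $\frac12\sum_y\min(p(y),q_t(y))$. These formulas make sense off $G$ and for infinite masses. We extend the procedure arbitrarily to such answers, and condition on $G$ only at the end.

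Call $i\in\{1,\dots,M\}$:

- *early* if $q_t(y_i)\ge1/(8M)$ for some $t\le T_1$;
- *hit* if $|q_t(y_i)-p(y_i)|\le\epsilon$ for some $t\le T$.

A hit in the first $T_1$ rounds makes $i$ early.

**Step 1: a given index is rarely early.** Fix $i$, and consider the run in which $p(y_0)$ and $p(y_i)$ are replaced by $\infty$. On $G$, its mimics agree with those of the true run up to and including the first mimic that gives either point mass at least $1/(8M)$.

Condition on $y_0$ and on $(y_j,\xi_j)$ for $j\notin\{0,i\}$. The remaining $\nu$ points form the experiment of Lemma 8 with $y^*=y_i$, and its observations determine the answers. Since $s_0\Lambda^{T_1}\le1/(8M)$, the point $y_i$ receives mass at least $1/(8M)$ within $T_1$ rounds with probability at most $0.01$. Exchanging the roles of $y_0$ and $y_i$ gives the same bound for $y_0$. Hence

$$\Pr(G\text{ holds and }i\text{ is early})\le0.02 .\tag{2}$$

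**Step 2: few other indices are hit.** Fix $I\subset\{1,\dots,M\}$ with $|I|=m$, and condition on all the independent random choices except $\xi_I$. Fix labels $\sigma_{it}\in\{0,1\}$ for $i\in I$ and $T_1<t\le T$, and fix times $t_i\in(T_1,T]$.

Let $E\subset[0,1]^I$ be the set of $\xi_I$ for which each $i\in I$ is not early, receives the labels $\sigma_{it}$, and is hit at time $t_i$. Consider the linear map

$$V\xi_I=\Big(\sum_{i\in I}\xi_i,\ \Big(\sum_{i\in I:\,\sigma_{it}=0}\xi_i\Big)_{T_1<t\le T}\Big),$$

whose rank $d$ is at most $T_2+1$.

Two points of $E$ with the same image under $V$ produce the same run, by induction on $t$. All masses outside $I$ agree, including $p(y_0)$, by the first coordinate of $V$. The labels on $I$ are all 1 up to round $T_1$ and are given by $\sigma$ afterwards. The errors agree by the remaining coordinates of $V$.

Both points are hit at the same times by the same mimics, so they differ by at most $8M\epsilon$ in each coordinate. Each fibre of $V$ therefore meets $E$ in a set of Euclidean diameter at most $8M\epsilon\sqrt m$. The orthogonal projection of $E$ onto $(\ker V)^\perp$ has diameter at most $\sqrt m$. By Fubini's theorem,

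$$\mathrm{vol}(E)\le m^{m/2}(8M\epsilon)^{m-d}\le\lambda^m\,(8M\epsilon)^m\,2^m ,$$

where we used $(8M\epsilon)^{-d}\le\epsilon^{-\lambda}\le2^m$.

There are at most $(100e)^m$ choices of $I$, $2^{mT_2}$ choices of labels and $\lambda^m$ choices of times. So the probability that at least $m$ indices are hit without being early is at most

$$\big(16e\,M^2\epsilon\,2^{T_2}\big)^m\le(0.44)^m\le0.01 .$$

Since $m/M=0.01$, a uniformly random index is hit without being early with probability at most $0.02$.

**Step 3: conclusion.** The pair $(i^*,j^*)$ is independent of the null run. By (2) and Step 2, the probability given $G$ that either index is hit is at most $0.08/0.992<0.1$.

If neither is hit, then $\mathbf 1\{p'(y|x)>q_t(y)\}=\mathbf 1\{p(y)>q_t(y)\}$ for all $x,y,t$. These classifiers ignore $x$, so their errors also agree under $p$ and $p'$. By induction the two runs coincide, which proves $T$-hardness. The bound on $T$ follows from $\ln\Lambda\le\ln\ln K+O(1)$ and $\ln M=O(\ln\ln(1/\epsilon))$.

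**The case $K<M^3$.** Omit the decoys and take $T_1=0$. Use fixed points $y_0,\dots,y_M$, with $q_0(y_0)=1/2$ and $q_0(y_i)=1/(2M)$. Then $p\le\frac32q_0$, and Steps 2 and 3 apply unchanged. The term involving $K$ in the theorem is now $O(\ln\ln(1/\epsilon))$, so $T=T_2$ suffices. ∎

## Appendix C. The Upper Bound for Imperfect Classifiers

Every threshold in this appendix has mass at most 136. By Lemma 2, each comparison takes $O(1)$ rounds and has $\mathbb E_z\langle c\rangle=O(\gamma)$.

### C.1 Proof of Lemma 6

Let $T=\max(\lceil96B\rceil,\,8\lceil\log_BK\rceil)$ and $u_0=1$. In step $t=0,\dots,T-1$, obtain

$$A=\mathrm{COMPARE}(u_t),\qquad A'=\mathrm{COMPARE}(u_t/8).$$

Put $\rho_t=\langle u_t\mathbf 1_A\rangle$. Let $B_t=B$ if $\rho_t\le1/B$, and $B_t=2$ otherwise. Propose

$$u'=\begin{cases}B_tu_t&\text{on }A,\\ u_t&\text{on }A'\setminus A,\\ u_t/2&\text{elsewhere.}\end{cases}$$

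If $\langle u'\rangle\le34$, accept it as $u_{t+1}$. Otherwise reject it and keep $u_{t+1}=u_t$. The output is $u=\frac4T\sum_{t<T}u_t$, so $\langle u\rangle\le136$.

Fix $z$. Let $c_t$ be the sum of the two costs in step $t$, and put $\Gamma=\sum_t\langle c_t\rangle$. Since $\mathbb E_z\Gamma=O(T\gamma)$, it suffices to prove

$$\langle(r-u)_+\rangle\le112B\,\Gamma/T .\tag{3}$$

The left side is at most one, so we may assume $\Gamma\le T/(112B)$.

**Few steps are rejected.** On $A$ we have $u_t\le r+c_t$, and on $A'$ we have $u_t\le8(r+c_t)$. Hence

$$\langle u'\rangle\le1+8\big(1+\langle c_t\rangle\big)+17 .$$

A rejected step therefore has $\langle c_t\rangle>1$, and there are at most $\Gamma$ such steps.

**Most steps use the factor $B$.** We claim that, pointwise,

$$\min(u',2r)-\min(u_t,2r)\ \ge\ \tfrac13u_t\mathbf 1_A-2c_t .\tag{4}$$

- On $A$, if $u_t\le3r/2$, the left side is at least $\min(u_t,2r-u_t)\ge u_t/3$.
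- On $A$, if $u_t>3r/2$, the left side is nonnegative and $c_t\ge u_t-r>u_t/3$.
- Off $A$, the left side is zero unless the point is outside $A'$ and $u_t<4r$. In that case the left side is at least $-r$, while $c_t\ge r-u_t/8>r/2$.

The potential $\langle\min(u_t,2r)\rangle$ lies in $[0,2]$. Integrating (4) and summing shows that the sum of $\rho_t$ over accepted steps is at most $6+6\Gamma$.

Call a step *slow* if it is rejected or has $\rho_t>1/B$. The number of slow steps is at most

$$\Gamma+B(6+6\Gamma)\le6B+7B\Gamma\le T/8 .$$

**Most of the mass is covered.** Fix $y$ with $r>0$. Call a step *low* if $u_t<r/2$, and *costly* if $c_t\ge r/2$. Put

$$\psi_t=\max\big\{0,\ \lceil\log_B(r/(2u_t))\rceil\big\}.$$

Then $\psi_0\le T/8$, and $\psi_t>0$ exactly at low steps.

The integer $\psi_t$ can increase only when a value $u_t<r$ is halved. Such a step is costly, and the increase is at most one. At a low step that is neither slow nor costly, we must have $y\in A$, so $\psi_t$ decreases by one. Therefore

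$$\#\text{low}\le\psi_0+2\,\#\text{costly}+\#\text{slow}.$$

If at most $T/8$ steps are costly, then at most $T/2$ are low, and $u\ge r$. Otherwise $\sum_tc_t\ge rT/16$. In both cases $(r-u)_+\le\frac{16}T\sum_tc_t$. Integrating proves (3). ∎

### C.2 Proof of Lemma 7

We use Horstein's weighted-median search [11]. As in [12], we then keep a few order statistics of the queries as candidates. Our analysis charges each wrong answer its distance from the target.

Fix $(y,z)$ and write $\bar r=\min(r,u)$. For thresholds in $[0,u]$, the cost relative to $\bar r$ is at most the cost relative to $r$. Let $T$ be the least multiple of four with $(32/27)^{T/3}>1/\delta$.

Start with the uniform density on $[0,u]$. In step $t$, compare with its median $\theta_t$, at cost $c_t$. Multiply the density by $4/3$ on the side indicated by the answer, and by $2/3$ on the other side. It remains a probability density.

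Take a subinterval of $[0,u]$ of length $\delta u$ that contains $\bar r$. It has a point $v$, different from all thresholds, where the density has grown by a factor of at most $1/\delta$ after $T$ steps. Since $(4/3)^{2}(2/3)=32/27$, fewer than $2T/3$ answers point towards $v$.

Put $d=\delta u+\frac{12}T\sum_tc_t$. A threshold farther than $d$ from $\bar r$ either has an answer pointing towards $v$ or has $c_t>d$. The second case occurs at most $T/12$ times. So more than $T/4$ thresholds lie within $d$ of $\bar r$. They are consecutive in sorted order, and hence include one of the thresholds of ranks $T/4$, $T/2$ and $3T/4$.

Choose among these three candidates by two successive matches. In each match, compare with the midpoint of the two candidates and keep the one on the indicated side. If the worse one is kept, its distance from $\bar r$ exceeds that of the better one by at most twice the cost of the comparison. With match costs $c'$ and $c''$, the winner $\hat r$ is positive and satisfies

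$$|\hat r-\bar r|\le\delta u+\frac{12}T\sum_tc_t+2(c'+c'').$$

All points $(y,z)$ run this search simultaneously, using $T+2$ comparisons with thresholds at most $u$. Integrating proves the lemma. ∎

## Appendix D. Proof of Theorem 4

Put $n=\lfloor K\rfloor$ and $g=\gamma/\epsilon$. Let $z\in\{0,1\}$ with $p(z=1)=2\epsilon$, and let $x$ be a uniform sign independent of $z$. Let $y=(j,s)\in\{1,\dots,n\}\times\{\pm1\}$, with $q_0$ uniform.

At $z=0$, the variable $y$ is uniform and independent of $x$. At $z=1$, we have $j=j^*$ for a hidden uniform index $j^*$. There $s$ is an independent uniform sign under $p$, and $s=x$ under $p'$. The $(y,z)$-marginals agree and satisfy (1). Also, $\mathrm{dep}(p)=0$ and $\mathrm{dep}(p')=\epsilon$.

Given a mimic, let $\bar q$ be its $j$-marginal at $z=1$. Call $j$ *heavy* if $\bar q(j)>g/2$. There are at most $2/g$ heavy indices. Group the others greedily into cells of $\bar q$-mass at most $g$, with every cell but the last having mass above $g/2$. This gives at most $3/g$ cells.

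If $j^*$ is heavy, return the Bayes classifiers. Otherwise return $f_1=f_2$, where this classifier is Bayes optimal at $z=0$ and accepts exactly the cell of $j^*$ at $z=1$. Report exact errors.

In the second case, the value $z=1$ contributes $\epsilon\,\bar q(\text{cell})\le\gamma$ to the error, so the answer is admissible. The answer is determined by the mimic and the cell, and is the same under $p$ and $p'$.

Fix the coins. As long as $j^*$ has not been heavy, there are at most $(3/g)^{t-1}$ possible histories before round $t$. So the number of values of $j^*$ that become heavy within $T$ rounds is at most

$$\frac2g\sum_{t=1}^T(3/g)^{t-1}\le(3/g)^T\le n/10 .$$

For all other values, the two runs coincide. ∎

**Real-valued scores.** Suppose instead that rounds return probability estimates with excess logistic loss at most $\gamma\le c_0\epsilon$, together with their losses. Use the same construction with $g=(\gamma/(3\epsilon))^2$. At $z=1$, return the score $1/(1+g)$ on the cell of $j^*$ and $0$ elsewhere. Its contribution to the loss is at most

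$$\epsilon\big(\ln(1+g)+g\ln(1+1/g)\big)\le3\epsilon\sqrt g=\gamma .$$

The same count gives a lower bound of $\Omega(\ln K/\ln(\epsilon/\gamma))$ rounds for testing.
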